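# DIFFUSION COMPOSITION UNDER SMOOTH NON-GAUSSIAN BACKGROUNDS: A LOGARITHMIC LAW AND A SHARP NOISE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How accurately must two conditional diffusion models be learned before they determine their joint condition? A power law is known for Gaussian backgrounds of fixed correlation rank. We answer the question in every dimension $d$ for backgrounds with an $L$-Lipschitz score and finite fourth moment. The conditions are two likelihoods on disjoint variable blocks, bounded above and away from zero. Each model is available at noise variances at least $t$, with mean-square score error $\delta^2$, and the goal is the joint law at noise $t$. For a known background and known blocks, the worst case changes at $Lt=1$. If $Lt<1$, the minimax total-variation error is $\Theta(1/\log(1/\delta))$, with constants independent of $d$. If $Lt>1$, the precision needed for a small error $\eta$ is $\log(1/\delta)=\Theta(d+1/\eta)$. Below the threshold, a dimension-free power law survives when the blocks interact bilinearly, but an arbitrarily small analytic perturbation of a Gaussian can reduce the exponent to zero. The threshold persists when the background is also learned and the blocks are unknown: for fixed $\eta$ and polynomial moment bounds, inverse-polynomial accuracy suffices below it and exponential accuracy is necessary above it. All results are information-theoretic, and no efficient algorithm is claimed.

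## 1 INTRODUCTION

Suppose that two conditions tilt a background density $p$ into $p^A\propto fp$ and $p^B\propto gp$. Their composition is

$$p^{AB}\ \propto\ fgp\ \propto\ p^Ap^B/p. \tag{1}$$

Score addition applies this formula to noisy densities (Liu et al., 2022). MCMC and Feynman–Kac methods correct the resulting dynamics (Du et al., 2023; Skreta et al., 2025; Mattar and Freedman, 2026). A trained model, however, has an error and a smallest training noise $t$. Formula (1) does not commute with noising, and features erased at noise $t$ can still affect the product. It is therefore unclear how well any sampler can compose the models it is given.

Anonymous (2026) posed this as an inverse problem and solved it for a known Gaussian background. Uniform source-score error $\delta$ permits joint-score error $\delta^{1-\rho_1^2+o(1)}$, where $\rho_1$ is the largest posterior canonical correlation between the blocks. That result fixes the correlation rank and assumes accuracy at every query point. It leaves open the optimal rate for non-Gaussian backgrounds, the use of learned scores, and unknown blocks.

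We treat these three questions together. The power law turns out to be exceptional: over smooth backgrounds, the optimal error is logarithmic in $\delta$. Its dependence on dimension has a sharp threshold, located exactly where denoising posteriors can stop being log-concave.

**Why this model?** A Lipschitz score and a small mean-square score error are standard hypotheses in diffusion sampling theory (Chen et al., 2023). Here the Lipschitz bound is imposed only on the clean background, which may be multimodal. The likelihoods may be discontinuous. Their bounds make the target comparable to each training distribution, so none of our lower bounds comes from extrapolation to rare events.

**Relation to prior work.** Bradley et al. (2025) give factorization conditions under which score addition is exact. Soiffer et al. (2026) conjecture that out-of-distribution composition is infeasible in some settings. Our impossibility result concerns in-distribution targets and relies on the noise floor, so it does not settle their conjecture.

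Several of our tools have clear precedents. Logarithmic rates are classical in fixed-dimensional Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991), as is logarithmic convexity for backward evolution equations (Agmon and Nirenberg, 1967). Klartag and Putterman (2021, Theorem 2.4) prove dimension-free logarithmic convexity of posterior expectations under log-concave priors. Our Lemma 6 is their argument with a curvature term retained. Lemma 11 adapts it to relative entropy, using the derivative formulas in Wibisono (2025). The high-dimensional lower bound borrows coset coding from the wiretap channel (Wyner, 1975). Codebooks also appear in query lower bounds for diffusion sampling (Xun and Price, 2026).

**Contributions and scope.** The main result, Theorem 1, determines the required number of digits of score accuracy, up to constants, for every $Lt\ne1$ and every dimension. Theorem 3 shows that bilinear interactions keep a power law and that a nearly Gaussian background can lose it. Theorem 4 removes knowledge of the background and the blocks at a logarithmic cost. The recovery rules use entire score fields and unrestricted computation.

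## 2 A COMPOSITION PROBLEM WITH A NOISE FLOOR

Write $x=(u,v)\in\mathbb R^{d}$ for a split into two nonempty blocks. Let $\mathcal P_d(L)$ be the class of probability densities $p=e^{-W}$ with finite fourth moment and $L$-Lipschitz $\nabla W$. Fix $0<m<1<M$. A pair of measurable functions $f(u),g(v)$ is *admissible* if both take values in $[m,M]$.

Let $H_s$ denote convolution with $N(0,sI)$, and put $q_s=H_sq$. A learned model is a measurable field $\hat s=(\hat s_r)_{r\ge t}$. Its error for a law $q$ is the usual score-matching loss

$$\mathcal E(\hat s,q)^2=\int_t^\infty\!\!\int|\hat s_r-\nabla\log q_r|^2\,q_r\,dx\,dr. \tag{2}$$

We call the field *$\delta$-accurate* for $q$ if $\mathcal E(\hat s,q)\le\delta$.

A recovery rule knows $p$, the blocks, and all parameters. It receives $\delta$-accurate fields for $p^A$ and $p^B$ and returns a probability law $\hat q$. Any randomized sampler defines such a rule through its output law. Set

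$$\mathcal R(p,\delta)=\inf_{\text{rules}}\ \sup_{f,g,\ \text{fields}}\mathrm{TV}(\hat q,p_t^{AB}),\qquad \mathcal R_d(\delta)=\sup_{\text{splits}}\ \sup_{p\in\mathcal P_d(L)}\mathcal R(p,\delta). \tag{3}$$

The target has the same noise as the sources, so we are not asking for a sharper distribution than the ones supplied. Rescaling space shows that $\mathcal R_d$ depends on $L$ and $t$ only through their product. Throughout, $d\ge2$ and

$$\lambda=Lt,\qquad \Lambda=\log(1/\delta)\ge1.$$

Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $\lambda,m,M$.

## 3 THE REQUIRED PRECISION CHANGES AT $Lt=1$

**Theorem 1 (Logarithmic law and sharp threshold).** *In the model of Section 2, the following bounds hold.*

*(a) If $\lambda\le\lambda_0<1$, then, with constants depending only on $\lambda_0,m,M$,*

$$\frac{c\lambda}{\Lambda}\le\mathcal R_d(\delta)\le C\Big(\frac{\lambda}{\Lambda}+\delta^c\Big). \tag{4}$$

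*(b) If $\lambda=1$, then $c/\Lambda\le\mathcal R_d(\delta)\le C(\log d)/\Lambda$.*

*(c) If $\lambda>1$, then $\mathcal R_d(\delta)\ge c/\Lambda$. Moreover,*

$$\mathcal R_d(\delta)\ge c\quad\text{for }\Lambda\le cd,\qquad\qquad \mathcal R_d(\delta)\le C/\Lambda\quad\text{for }\Lambda\ge Cd. \tag{5}$$

*Consequently, for $0<\eta\le\eta_0(\lambda,m,M)$ and uniformly in $d$,*

$$\inf\{\Lambda\ge1:\mathcal R_d(e^{-\Lambda})\le\eta\}=\begin{cases}\Theta(1/\eta),&Lt<1,\\ \Theta(d+1/\eta),&Lt>1.\end{cases} \tag{6}$$

*The same statements hold if the rule must return a joint score field, with error measured by $\mathcal E(\cdot,p^{AB})$.*

Below the threshold, the normalized noisy product $p_t^Ap_t^B/p_t$ has error $O(\lambda)$; see (25). Part (a) shows that no use of $\delta$-accurate scores improves this worst-case guarantee by more than a factor of order $\log(1/\delta)$. Above the threshold, scores accurate to $e^{-cd}$ can leave constant uncertainty about the joint law.

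**Mechanism.** A change in $f$ that the source model cannot see must oscillate on a scale of at most about $\sqrt{t/\Lambda}$. To affect the joint target, it must couple through the background to an equally fine oscillation in the other block. A Hessian bound $L$ limits that coupling to $Lt/\Lambda$. When $Lt<1$, this picture can be made rigorous without a dimension factor.

When $Lt>1$, it fails. A smooth double well can have a barrier that clean samples visit much less often than noise carries them across. Many such wells store a bit that is a smooth function of the clean sample but is nearly erased by noise. Coding makes the erasure exponentially strong.

Table 1: Proof map for Theorem 1.

| Dimension-free upper bound (Appendix B) | Exponential lower bound (Appendix D) |
|---|---|
| **1.** Propagate source agreement to lower noise. | **1.** Build a double well with curvature between $1/t$ and $L$. |
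| **2.** Remove the noise from one block, gaining $\Lambda^{-1/2}$. | **2.** Form smooth parities of many wells. |
| **3.** Decompose the other block into noise scales, gaining a second $\Lambda^{-1/2}$. | **3.** Concentrate the parities on a code and hide a character of it. |
| **4.** Compare any two pairs consistent with the data. | **4.** Couple two hidden bits so that composition reveals their product. |

The upper bound also applies to the same-noise score problem, given a Poincaré inequality.

**Corollary 2 (One noise level).** *Let $\lambda<1$, and suppose the known background $p\in\mathcal P_d(L)$ has Poincaré constant at most $Pt$. Suppose only the two source scores at noise $t$ are supplied, each with $L^2(p_t)$ error at most $\delta/\sqrt t$, where $\delta\le1/(1+P)$. Then the joint score at noise $t$ can be recovered with $L^2(p_t)$ error at most $C/(\sqrt t\,\Lambda)$.*

## 4 POWER LAWS DEPEND ON THE FORM OF THE INTERACTION

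The backgrounds attaining the lower bound in (4) depend on $\delta$. The next result concerns fixed backgrounds.

**Theorem 3 (Persistence and loss of the power law).**

*(a) Let $\lambda<1$, and let $p\in\mathcal P_d(L)$ have potential $W_1(u)+W_2(v)+u^\top Jv$. Then*

$$\mathcal R(p,\delta)\le C\delta^\alpha,\qquad \alpha=\frac{1-\lambda}{1-\lambda+t^2\|J\|_{\rm op}^2}. \tag{7}$$

*(b) Let $t=1$, $\sigma>0$, and $0<\varepsilon\le1/2$. For the planar background*

$$p(u,v)\propto\exp\Big(-\frac{u^2+v^2}{2\sigma^2}+\varepsilon\cos(u-v)\Big),$$

*one has $\mathcal R(p,\delta)\ge\exp(-C\sqrt\Lambda\log(2\Lambda))=\delta^{o(1)}$, where $C=C(\sigma,\varepsilon,m,M)$. This lower bound also holds if the inputs are same-noise scores with uniform error $\delta$ and the task is to recover the joint score at the origin.*

Part (a) allows non-Gaussian block potentials and any rank. For a Gaussian background, $\rho_1=t\|J\|_{\rm op}(1+O(\lambda))$ as $\lambda\to0$, so $1-\alpha=\rho_1^2(1+O(\lambda))$. The exponent thus agrees to leading order with that of Anonymous (2026), although the error criteria differ.

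The last sentence of part (b) uses that paper's error criterion. It shows that its power law does not extend to bounded tilts of a Gaussian, even when the tilt is known, analytic, and arbitrarily small.

## 5 THE THRESHOLD PERSISTS FOR UNKNOWN BACKGROUNDS AND BLOCKS

Now give the rule three $\delta$-accurate fields, for $p$, $p^A$, and $p^B$. The density $p\in\mathcal P_d(L)$ is unknown. The blocks are an unknown pair of complementary orthogonal subspaces. The rule knows $L,t,m,M,\delta$ and a number $S\ge d$ such that $\mathbb E_p|X|^4\le(St)^2$.

**Theorem 4 (Composition from three learned models).** *If $\lambda<1$, some rule satisfies*

$$\mathrm{TV}(\hat q,p_t^{AB})\le C\,\frac{\log(S\Lambda)}{\Lambda} \tag{8}$$

*for all such backgrounds, blocks, admissible pairs, and fields. In particular, $\delta=(S/\eta)^{-C/\eta}$ suffices for error $\eta\le1/2$.*

*If $\lambda>1$, then (8) holds once $\Lambda\ge Cd$. For $S\ge Cd$ and $\Lambda\le cd$, every rule has worst-case error at least $c$.*

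The proof shows that any two explanations of the three fields nearly agree at a noise level of order $t\log(S\Lambda)/\Lambda$. At that level, formula (1) is nearly exact for each explanation, whatever its blocks are. The blocks never need to be identified.

## 6 DISCUSSION

Over smooth backgrounds, lowering the noise floor is much more effective than lowering the training loss. Below the threshold, the leading error term is linear in $t$ and only logarithmic in $\delta$. Above it, worst-case recovery needs exponential accuracy.

Three questions remain. We do not know whether the factor $\log d$ is needed at $Lt=1$, or whether the factor $\log(S\Lambda)$ is needed in Theorem 4. We also do not know whether the upper bounds can be attained in time polynomial in $d$.

**AI use statement.** This paper was produced by an AI system. Its proofs have not been formally verified, and it reports no experiments.

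## A REDUCTIONS AND POSTERIOR CALCULUS

In all appendices we rescale to $t=1$, so that $L=\lambda$. Let $X=(U,V)\sim p$, and let $X_s=(U_s,V_s)$ be $X$ plus an independent Brownian motion at time $s$. For bounded $\psi$, put

$$Q_s\psi(x)=\mathbb E[\psi(X)\mid X_s=x]=H_s(\psi p)(x)/p_s(x).$$

An unmarked norm is the $L^2$ norm of the corresponding random variable. Thus $\|Q_s\psi\|$ is taken under $p_s$. The norm $\|\cdot\|_1$ is Lebesgue $L^1$.

### A.1 Reduction to two explanations of the same data

For laws with finite second moments, the integrated relative de Bruijn identity (Verdú, 2010) reads

$$\int_1^\infty\!\!\int\Big|\nabla\log\frac{q_r}{q'_r}\Big|^2q_r\,dx\,dr=2\,\mathrm{KL}(q_1\|q_1'). \tag{9}$$

Suppose $q=Fp$ and $q'=F'p$, where $F,F'$ lie in a fixed compact interval of positive numbers. Then

$$\mathrm{KL}(q_1\|q'_1)\asymp\|Q_1(F-F')\|^2, \tag{10}$$

because $a\log(a/b)-a+b\asymp(a-b)^2$ on that interval.

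**Lemma 5.** *The following hold for both output criteria in Theorem 1, with constants depending only on $m,M$.*

*(i) Suppose that $\|Q_1(hG)\|\le\varepsilon$ whenever $h,G$ are functions of different blocks with $|h|,|G|\le1$ and $\|Q_1h\|\le\delta$. Then $\mathcal R(p,\delta)\le C\varepsilon$.*

*(ii) Suppose that $(f_\pm,g)$ are admissible, $\mathbb Ef_\pm=1$, and $\|Q_1(f_+-f_-)\|\le c\delta$. Then $\mathcal R(p,\delta)$ is at least $c$ times the total variation between their joint targets.*

*Proof.* For (i), the rule selects any admissible $(f',g')$ for which both inputs are $\delta$-accurate. It returns that pair's joint law or joint score. Let $F,G,F',G'$ be the likelihoods normalized to mean one. The noisy source densities are comparable, so the triangle inequality in (2), followed by (9)–(10), gives

$$\|Q_1(F-F')\|+\|Q_1(G-G')\|\le C\delta.$$

Since $FG-F'G'=(F-F')G+F'(G-G')$, the hypothesis gives $\|Q_1(FG-F'G')\|\le C\varepsilon$. The two joint normalizers are at least $(m/M)^2$ and differ by at most $C\varepsilon$. Equations (9)–(10) and Pinsker's inequality bound both output errors.

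For (ii), equations (9)–(10) show that the exact fields of $(f_+,g)$ are valid inputs for both pairs. The triangle inequality gives the total-variation statement. For score outputs, combine it with (9) and Pinsker's inequality. □

### A.2 Posterior bounds and differentiation

Let $p\in\mathcal P_d(L)$ and $Ls<1$. The law of $X$ given $X_s$, and the law of $U$ given $(U_s,V)$, are $(1/s-L)$-strongly log-concave. By Brascamp and Lieb (1976), each satisfies

$$\operatorname{Var}\psi\le\frac{s}{1-Ls}\,\mathbb E|\nabla\psi|^2. \tag{11}$$

The Cramér–Rao inequality gives $\operatorname{Cov}(X\mid X_s)\succeq sI/(1+Ls)$. Since $\nabla^2\log p_s=\operatorname{Cov}(X\mid X_s)/s^2-I/s$,

$$-LI\preceq\nabla^2\log p_s\preceq\frac{L}{1-Ls}I. \tag{12}$$

Strong log-concavity bounds every centered posterior moment uniformly in the observation. Hence, for $s$ in compact subsets of $(0,1/L)$, all spatial derivatives of $Q_s\psi$ are bounded. So are the spatial derivatives of order at least two of $\log q_s$, whenever $q/p$ is bounded above and away from zero. These bounds may depend on dimension and are used only for integrability.

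All integrands in Lemmas 6 and 11 are therefore $O(1+|x|^4)q_s$. The fourth-moment assumption justifies their differentiation and integration by parts. In particular, for the functions $\psi_s$ used there, the heat equation gives

$$\frac d{ds}\int\psi_s\,q_s=\int(\mathcal A_q\psi_s)\,q_s,\qquad \mathcal A_q=\partial_s-\tfrac12\Delta-\nabla\log q_s\cdot\nabla. \tag{13}$$

### A.3 Logarithmic convexity

Define $\tau(s)=-L^{-1}\log(1-Ls)$ for $0\le s<1/L$.

**Lemma 6 (after Klartag and Putterman).** *Let $p\in\mathcal P_d(L)$, in any dimension $d\ge1$. Let $\psi$ be bounded and not almost everywhere zero, and set $N(s)=\|Q_s\psi\|^2$. Then $N'(s)=-\|\nabla Q_s\psi\|^2$ on $(0,1/L)$, and $\log N$ is a convex function of $\tau(s)$ on $[0,1/L)$.*

*Proof.* Gaussian convolution is injective, so $N>0$. Put $w=Q_s\psi$ and $I_s=\|\nabla w\|^2$. Direct differentiation gives $\mathcal A_pw=0$ and

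$$\mathcal A_pw^2=-|\nabla w|^2,\qquad \mathcal A_p|\nabla w|^2=2\nabla w^\top(\nabla^2\log p_s)\nabla w-\|\nabla^2w\|_{\rm HS}^2.$$

Thus $N'=-I_s$. For $\mathcal L=\Delta+\nabla\log p_s\cdot\nabla$, the integrated Bochner identity is

$$\|\mathcal Lw\|^2=\int\big(\|\nabla^2w\|_{\rm HS}^2-\nabla w^\top(\nabla^2\log p_s)\nabla w\big)p_s.$$

Also $I_s=-\int w\,\mathcal Lw\,p_s$, so $I_s^2\le N\|\mathcal Lw\|^2$. Together with (12)–(13), these give

$$I_s'\le-\frac{I_s^2}N+\frac L{1-Ls}I_s.$$

Therefore $(1-Ls)I_s/N=-d\log N/d\tau$ is nonincreasing. Continuity at zero follows from martingale convergence. □

By Hölder's inequality, an average of log-convex functions is log-convex. We may therefore apply the lemma conditionally and then average.

## B UPPER BOUNDS FOR A KNOWN BACKGROUND

### B.1 Different noise levels on the two blocks

Assume $L\le\lambda_0<1$. Let $h=h(u)$ satisfy $|h|\le1$ and $\|Q_1h\|\le e^{-\Lambda}$, and assume it is not almost everywhere zero. Define

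$$\phi_s(U_s,V)=\mathbb E[h(U)\mid U_s,V],\qquad N(s,r)=\big\|\mathbb E[h(U)\mid U_s,V_r]\big\|^2.$$

For $|G(v)|\le1$, conditioning first on $(X_s,V)$ gives

$$\|Q_s(hG)\|\le\|\phi_s\|=N(s,0)^{1/2}. \tag{14}$$

Differentiating the conditional density and applying (11) in each direction gives

$$\nabla_v\phi_s=-\operatorname{Cov}(h,\nabla_vW\mid U_s,V),\qquad |\nabla_v\phi_s|\le L\sqrt{\frac{s}{1-Ls}}. \tag{15}$$

For $0<s\le1$, the law of $V$ given $U_s=x$ again has an $L$-Lipschitz score. To see this, write its potential as

$$\widetilde W(v)=-\log\int e^{-W(u,v)-|u-x|^2/(2s)}\,du.$$

Prékopa's theorem makes $\widetilde W+L|v|^2/2$ convex. Hölder's inequality makes $\widetilde W-L|v|^2/2$ concave. The conditional fourth moment is finite for almost every $x$.

Lemma 6, applied conditionally on $U_s$, now shows that $\log N(s,r)$ is convex in $\tau(r)$. By (11),

$$N(s,0)-N(s,r)\le\frac r{1-Lr}\|\nabla_v\phi_s\|^2.$$

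This bounds the slope at $r=0$. Convexity then gives, for $0<r\le1$,

$$\log\frac{N(s,0)}{N(s,r)}\le\tau(r)\,\frac{\|\nabla_v\phi_s\|^2}{N(s,0)}. \tag{16}$$

### B.2 The dimension-free interaction estimate

**Proposition 7.** *In the setting of Section B.1, with constants depending only on $\lambda_0$,*

$$\|\phi_s\|\le e^{-c\Lambda s}+CL/\Lambda\qquad(0<s\le1). \tag{17}$$

*Proof.* Put $b=1-\lambda_0$, so that $s\le\tau(s)\le s/b$. Lemma 6 for the full vector $X$ gives $N(s,s)\le e^{-2b\Lambda s}$. If $N(s,0)>e^{-b\Lambda s}$, the left side of (16) at $r=s$ exceeds $b\Lambda s$. In either case,

$$\|\phi_s\|\le e^{-b\Lambda s/2}+\frac{\|\nabla_v\phi_s\|}{b\sqrt\Lambda}. \tag{18}$$

Inserting (15) yields the preliminary bound

$$\|\phi_s\|\le e^{-b\Lambda s/2}+CL\sqrt{s/\Lambda}. \tag{19}$$

We use (19) at all smaller scales to improve (15). Fix $s$, and set $s_j=2^{-j}s$ and $\mathcal F_j=\sigma(V,U_r:r\ge s_j)$. These sigma-fields increase, and $U$ is measurable in their limit. Given $\mathcal F_j$, the law of $U$ is its law given $(U_{s_j},V)$. Write $\Delta_j=\mathbb E[\,\cdot\mid\mathcal F_{j+1}]-\mathbb E[\,\cdot\mid\mathcal F_j]$.

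Let $e$ be an $\mathcal F_0$-measurable unit vector in the direction of $-\nabla_v\phi_s$, and put $Y=e\cdot\nabla_vW(U,V)$. Orthogonality of martingale increments gives

$$|\nabla_v\phi_s|=\operatorname{Cov}(h,Y\mid\mathcal F_0)=\sum_{j\ge0}\mathbb E[\Delta_jh\,\Delta_jY\mid\mathcal F_0].$$

Given $\mathcal F_j$, the variable $Y$ is an $L$-Lipschitz function of $U$. Thus (11) gives $\mathbb E[(\Delta_jY)^2\mid\mathcal F_j]\le L^2s_j/b$. Also $\|\Delta_jh\|\le\|\phi_{s_{j+1}}\|$. Conditional Cauchy–Schwarz, Minkowski's inequality, and (19) imply

$$\|\nabla_v\phi_s\|\le CL\sum_{j\ge0}\sqrt{s_j}\Big(e^{-b\Lambda s_j/4}+\sqrt{s_j/\Lambda}\Big)\le\frac{CL}{\sqrt\Lambda}.$$

For the last step, split the first series at $s_j=1/\Lambda$ and sum the second geometrically. Substituting into (18) proves (17). □

The roles of the two blocks can be exchanged. Hence (14), (17) at $s=1$, and Lemma 5(i) prove the upper bound in Theorem 1(a).

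### B.3 Lowering the floor when $L\ge1$

**Lemma 8.** *Let $\chi$ be a real function on $\mathbb R^d$ with $\|\chi\|_1\le1$ and $\|H_1\chi\|_1\le\delta$. For $0<s\le1$ and a universal $c>0$,*

$$\|H_s\chi\|_1\le2^{d/2}\delta^{s/4},\qquad \|H_{1-1/(4\sqrt d)}\,\chi\|_1\le2\delta^c. \tag{20}$$

*Proof.* For $\operatorname{Re}z>0$, the complex heat kernel has $L^1$ norm $(|z|/\operatorname{Re}z)^{d/2}$. Fix $|\psi|\le1$ and put $\Theta(z)=\int\psi\,H_z\chi$, an analytic function.

On the strip $s/2\le\operatorname{Re}z\le2$, the function $z^{-d/2}\Theta(z)$ is bounded by $(s/2)^{-d/2}$. On the right edge it is bounded by $\delta$, because $H_z=H_{z-1}H_1$ and $|z-1|\le|z|$. The three-lines theorem at $z=s$ gives the first bound.

On the disk $|w|\le1/2$, we have $|\Theta(1+w/\sqrt d)|\le(1+1/d)^{d/4}<2$. On the segment $[0,1/2]$, this modulus is at most $\delta$. Apply the two-constants theorem on the slit disk at $w=-1/4$. This gives the second bound, with $c$ the harmonic measure of the slit. Finally take the supremum over $\psi$. □

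Let $h$ be as in Lemma 5(i), take $\chi=hp$, and note that $\|Q_sh\|^2\le\|H_s\chi\|_1$. Put $s_0=1/(2L)$. If $\|Q_{s_0}(h/2)\|\le e^{-\Lambda'}$ with $\Lambda'>0$, then Proposition 7, rescaled to the floor $s_0$, gives

$$\|Q_1(hG)\|\le\|Q_{s_0}(hG)\|\le C/\Lambda'.$$

For $\Lambda'<1$ this bound is trivial.

If $L>1$ and $\Lambda\ge Cd$, the first bound in (20) allows $\Lambda'=c\Lambda$. If $L=1$, use the second bound and then Lemma 6. Since $\tau(1/2)=\log2$ and $\tau(1-1/(4\sqrt d))=\log(4\sqrt d)$, we may take $\Lambda'=c\Lambda/\log d$. Lemma 5(i) proves the remaining upper bounds in Theorem 1.

### B.4 Proof of Corollary 2

Select a pair consistent with the two supplied scores, and normalize as in Lemma 5. The density $p_1$ has Poincaré constant at most $P+1$. Hence the bounded function $\log(Q_1F/Q_1F')$ is within $2\sqrt{P+1}\,\delta\le2\sqrt\delta$ of its mean in $L^2$.

Both $Q_1F$ and $Q_1F'$ have mean one, so exponentiating gives $\|Q_1(F-F')\|\le C\sqrt\delta$. The same holds for $G$. By (14) and (17), the function $\psi=FG-F'G'$ satisfies $\|Q_1\psi\|\le\|Q_{1/2}\psi\|\le C/\Lambda$. Now

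$$\nabla Q_1\psi=2\operatorname{Cov}\big(Q_{1/2}\psi(X_{1/2}),X_{1/2}\mid X_1\big),$$

and $\operatorname{Cov}(X_{1/2}\mid X_1)=\frac12I+\frac14\nabla^2\log p_1\preceq CI$. Therefore $\|\nabla Q_1\psi\|\le C/\Lambda$. The same formula gives $|\nabla Q_1(F'G')|\le C$. The joint score is $\nabla\log p_1+\nabla\log Q_1(FG)$, and both denominators are bounded below. The quotient rule completes the proof. □

### B.5 Proof of Theorem 3(a)

Given $(U_1,V)=(x,v)$, the density of $U$ is proportional to $\exp(-W_1(u)-|u|^2/2+u\cdot(x-Jv))$. Thus $\phi_1$ depends only on $x-Jv$, and $|\nabla_v\phi_1|\le\|J\|_{\rm op}|\nabla_x\phi_1|$.

Apply Lemma 6 to $U$ conditionally on $V$. It shows that $\log N(s,0)$ is convex in $\tau(s)$ and that $\partial_sN(s,0)=-\|\nabla_x\phi_s\|^2$. Since $N(0,0)\le1$,

$$(1-L)\,\tau(1)\frac{\|\nabla_x\phi_1\|^2}{N(1,0)}\le\log\frac1{N(1,0)}.$$

Combining this with (16) gives

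$$\log\frac{N(1,0)}{N(1,1)}\le\frac{\|J\|_{\rm op}^2}{1-L}\log\frac1{N(1,0)}.$$

Hence $N(1,0)\le N(1,1)^\alpha\le\delta^{2\alpha}$. Apply (14) and Lemma 5(i). □

## C PLANAR LOWER BOUNDS

In this appendix and the next, $a=\min\{1-m,M-1\}$. The sine and cosine likelihoods below adapt those of Anonymous (2026). Here their frequencies cancel against an oscillation of the background.

**Lemma 9.** *Let $\kappa(z)=\sum_{j\in\mathbb Z}\kappa_je^{ijz}$ have summable coefficients $\kappa_j=\kappa_{-j}\ge0$, and assume $1/2\le\kappa\le2$. Let $\gamma=N(0,\sigma^2I_2)$ and $p\propto\kappa(u-v)\gamma$. Then $\mathcal R(p,\delta)\ge c\kappa_\omega$ for every integer $\omega\ge C\sqrt\Lambda$. The constants depend only on $m,M$ and a positive lower bound for $\sigma$.*

*Proof.* Take

$$f_\pm=1\pm a\sin((\omega+1)u),\qquad g=1+a\cos((\omega-1)v).$$

The symmetry $x\mapsto-x$ gives $\mathbb Ef_\pm=1$ and $\mathbb Ef_\pm g=\mathbb Eg$.

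Write $Q^\gamma$ for posterior expectation under $\gamma$ at noise one. This posterior is $N(\beta x,\beta I)$, where $\beta=\sigma^2/(1+\sigma^2)$. Moreover, $Q_1\psi=Q^\gamma(\kappa\psi)/Q^\gamma\kappa$. We have

$$\kappa(u-v)\sin((\omega+1)u)=\sum_j\kappa_j\sin\big((\omega+1+j)u-jv\big).$$

Every frequency in this sum has squared norm at least $\omega^2/2$, and $\sum_j\kappa_j\le2$. Thus $|Q_1(f_+-f_-)|\le8e^{-\beta\omega^2/4}\le c\delta$.

For the targets, put $\mathbf 1=(1,1)$ and expand

$$\kappa(u-v)\,g(v)\sin((\omega+1)u)=\sum_\xi c_\xi\sin(\xi\cdot x). \tag{21}$$

All coefficients are nonnegative. Every frequency has $\xi\cdot\mathbf 1\in\{2,\omega+1,2\omega\}$, and $c_{\mathbf 1}\ge a\kappa_\omega/2$.

Test the noisy targets against $\sin(\mathbf 1\cdot x)$, which $H_1$ multiplies by $e^{-1}$. For each frequency in (21),

$$\mathbb E_\gamma[\sin(\xi\cdot X)\sin(\mathbf 1\cdot X)]=\tfrac12\big(e^{-\sigma^2|\xi-\mathbf 1|^2/2}-e^{-\sigma^2|\xi+\mathbf 1|^2/2}\big)\ge0.$$

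At $\xi=\mathbf 1$, this equals $(1-e^{-4\sigma^2})/2$. The common normalizer $\mathbb E_\gamma[\kappa g]$ is at most $2M$. The targets therefore differ by at least $c\kappa_\omega$ in total variation, and Lemma 5(ii) applies. □

**The logarithmic lower bounds in Theorem 1.** Choose

$$\sigma^2=2/L,\qquad\omega=\lceil C\sqrt\Lambda\rceil,\qquad\kappa(z)=1+\varepsilon\cos\omega z,\qquad\varepsilon=\frac{\min\{L,1\}}{16\omega^2}.$$

The Hessian of $\log\kappa(u-v)$ has norm at most $8\varepsilon\omega^2\le L/2$, so $p\in\mathcal P_2(L)$. Since $\kappa_\omega=\varepsilon/2$, Lemma 9 gives the bounds. Their constants are uniform for $L\le1$. For $d>2$, append independent $N(0,\sigma^2)$ coordinates.

**Proof of Theorem 3(b).** Expanding the exponential shows that $\kappa=e^{\varepsilon\cos z}$ has nonnegative coefficients, with $\kappa_\omega\ge(\varepsilon/2)^\omega/\omega!$. Lemma 9 gives the first claim.

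For the second, differentiate the source expansion in its proof. This shows that the two source scores differ uniformly by at most $Ce^{-c\omega^2}\le\delta$. At the origin, (21) and parity give the joint-score difference

$$\frac{2a\beta}{Q^\gamma(\kappa g)(0)}\sum_\xi c_\xi\, e^{-\beta|\xi|^2/2}\,\xi.$$

Its inner product with $\mathbf 1$ is at least $c\kappa_\omega$. Any rule errs by at least half the norm of this difference for one of the two pairs. □

## D THE EXPONENTIAL LOWER BOUND ABOVE THE THRESHOLD

### D.1 A smooth hidden bit

**Lemma 10.** *For every $L>1$ there is an integer $k$ with the following property. For every $n\ge1$, there are a density $\mu$ on $\mathbb R^{kn}$ and a function $|h|\le1$ such that*

$$\mathbb E_\mu h=0,\qquad\mathbb E_\mu h^2\ge\tfrac1{10},\qquad\|H_1(h\mu)\|_1\le e^{-2n}. \tag{22}$$

*Moreover, $(1+\frac12h(y)h(y'))\mu(y)\mu(y')$ belongs to $\mathcal P_{2kn}(L)$ and has fourth moment at most $Cn^2$.*

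*Proof.* Fix $L'\in(1,L)$. We choose a width $T\ge1$, then a well distance $R$, and then $k$. All three depend only on $L$. The condition on $T$ appears in Step 3 and does not involve $R$ or $k$.

**Step 1: a double well.** Let $\nu\propto e^{-w}$ on $\mathbb R$, where

$$w(y)=\begin{cases}L'(R^2-y^2/2),&|y|\le R,\\ L'(|y|-2R)^2/2,&|y|\ge R.\end{cases}$$

The derivative $w'$ is $L'$-Lipschitz. The normalizer stays between positive constants as $R\to\infty$. For independent $Y\sim\nu$ and $Z\sim N(0,1)$, put

$$\epsilon_0=\Pr(|Y|<T),\qquad\epsilon_1=\Pr\big(|Y|\ge T,\ Y(Y+Z)<0\big).$$

For fixed $T$, we have $\epsilon_0=\exp(-L'R^2+O(1))$. Let $y_*=2L'R/(1+L')>R$. Restricting to $Y\in[y_*,y_*+1]$ and $Z<-y_*-1$ gives

$$\epsilon_1\ge\exp\big(-w(y_*)-y_*^2/2-O(R)\big)=\exp\Big(-\frac{2L'}{1+L'}R^2-O(R)\Big).$$

Because $L'>1$, the ratio $\epsilon_0/\epsilon_1$ tends to zero. This is where the threshold enters. Fix $R$ so large that $k=\lceil40/\epsilon_1\rceil$ satisfies $k\epsilon_0\le1/2$.

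**Step 2: smooth parities.** Fix a smooth odd function $\vartheta$ equal to $\pi/2$ on $[1,\infty)$. For $y=(y_{ij})\in\mathbb R^{n\times k}$, define $b(y)\in[-1,1]^n$ by

$$b_i(y)=\prod_{j=1}^k\sin\vartheta(y_{ij}/T).$$

Under $\nu^{\otimes kn}$, the $b_i$ are independent, and $\Pr(b_i=1)\ge(1-k\epsilon_0)/2\ge1/4$.

We claim that $|\nabla b_i|\le C_0/T$ and $\|\nabla^2b_i\|_{\rm op}\le C_0/T^2$, where $C_0$ denotes an absolute constant. Consider $\prod_j\sin\theta_j$, and independent events of probabilities $\cos^2\theta_j$. The squared gradient norm is the probability that exactly one event occurs. The squared Hilbert–Schmidt norm of the off-diagonal Hessian is twice the probability that exactly two occur. The diagonal Hessian has norm at most one. The chain rule proves the claim.

**Step 3: an outer code.** We use the Gilbert–Varshamov argument. Let $\mathcal C$ be maximal among subgroups of $\{\pm1\}^n$ whose distinct elements differ in more than $n/10$ coordinates. By maximality, the Hamming balls of radius $n/10$ around $\mathcal C$ cover the cube. Each ball has fewer than $2^{n/2}$ points, so $|\mathcal C|>2^{n/2}$.

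The group $\mathcal C$ has $|\mathcal C|$ characters, while there are fewer than $2^{n/2}$ multilinear monomials of degree at most $n/10$. Choose a character $\chi:\mathcal C\to\{\pm1\}$ that is not the restriction of such a monomial.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1/10,\infty)$. Set

$$\Psi(b)=\sum_{c\in\mathcal C}\psi\Big(\frac{|b-c|^2}n\Big),\qquad h(b)=\sum_{c\in\mathcal C}\chi(c)\,\psi\Big(\frac{|b-c|^2}n\Big).$$

Distinct codewords have squared distance greater than $4n/10$. The summands thus have disjoint supports, and $|h|=\Psi\le1$. Regard both as functions of $y$, and define

$$\mu\propto e^{4n\Psi}\,\nu^{\otimes kn}.$$

The event $b=(1,\dots,1)$ shows that the normalizer is at least $e^{4n}4^{-n}$. Therefore

$$\frac{d\mu}{d\nu^{\otimes kn}}\le4^ne^{-4n(1-\Psi)}. \tag{23}$$

It follows that $\mu(\Psi\le1/2)\le(4e^{-2})^n<0.55$, so $\mathbb E_\mu h^2\ge1/10$. Since $\nu$ has Gaussian tails, (23) also gives $\mathbb E_\mu e^{c|Y|^2}\le C^n$. This implies the fourth-moment bound.

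As functions of $b\in[-1,1]^n$, both $n\Psi$ and $nh$ have first partial derivatives and Hessian operator norms bounded by an absolute constant. Different $b_i$ depend on disjoint coordinates. Step 2 and the chain rule therefore give

$$\|\nabla_y^2(n\Psi)\|_{\rm op}+\|\nabla_y^2h\|_{\rm op}+|\nabla_yh|^2\le C_0/T^2.$$

The coupled density in the lemma consequently has a score with Lipschitz constant at most $L'+C_1/T^2$, where $C_1$ is absolute. Choose $T$ so that this is at most $L$.

**Step 4: noise erases the character.** Work under $Y\sim\nu^{\otimes kn}$, with independent standard Gaussian noise $Z$. Put $\Phi=h\,d\mu/d\nu^{\otimes kn}$. Then $|\Phi|\le4^n$, and $\Phi(cb)=\chi(c)\Phi(b)$ for every $c\in\mathcal C$.

Condition on all $\bar Y_{ij}=\min\{|Y_{ij}|,T\}$. The signs $\varsigma_{ij}$ of the $Y_{ij}$ remain independent and uniform, and $b_i(Y)=b_i(\bar Y)\prod_j\varsigma_{ij}$. Expand in the $n$ row parities:

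$$\Phi=\sum_{\Gamma\subseteq[n]}a_\Gamma(\bar Y)\prod_{i\in\Gamma}\prod_j\varsigma_{ij},\qquad\sum_\Gamma a_\Gamma^2\le16^n.$$

The transformation rule for $\Phi$ forces $a_\Gamma=0$ unless the monomial indexed by $\Gamma$ restricts to $\chi$. Thus only sets with $|\Gamma|>n/10$ occur. In particular, $\mathbb E_\mu h=\mathbb E\Phi=0$.

Let $\zeta_{ij}=\mathbb E[\varsigma_{ij}\mid\bar Y_{ij},Y_{ij}+Z_{ij}]$. Given $\bar Y$, these variables are independent and centered. Each has the sign of $Y_{ij}+Z_{ij}$. The conditional probability that noise flips a sign is at least $\epsilon_1$: this holds by definition when $\bar Y_{ij}=T$, and smaller magnitudes flip more often. Hence

$$\mathbb E[\zeta_{ij}^2\mid\bar Y]\le\mathbb E[\,|\zeta_{ij}|\mid\bar Y]=\mathbb E[\varsigma_{ij}\operatorname{sgn}(Y_{ij}+Z_{ij})\mid\bar Y]\le1-2\epsilon_1.$$

Conditioning $\Phi$ on $(\bar Y,Y+Z)$ replaces each $\varsigma_{ij}$ by $\zeta_{ij}$. The resulting monomials are conditionally orthogonal, so

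$$\|H_1(h\mu)\|_1\le\big\|\mathbb E[\Phi\mid\bar Y,Y+Z]\big\|\le4^n(1-2\epsilon_1)^{kn/20}\le4^ne^{-4n}\le e^{-2n}.\qquad\square$$

### D.2 Composition reveals the hidden interaction

Take $u=(y,z)$ and $v=y'$, where $z$ is scalar. With $\gamma$ now the standard normal density, define

$$p=\big(1+\tfrac12h(y)h(y')\big)\mu(y)\mu(y')\gamma(z),\qquad f_\pm=1\pm a\,h(y)\operatorname{sgn}z,\qquad g=1+a\,h(y').$$

Then $p\in\mathcal P_{2kn+1}(L)$. Since $\mathbb E_\mu h=0$ and $\operatorname{sgn}z$ is odd, $\mathbb Ef_\pm=\mathbb Ef_\pm g=1$.

The two source densities differ by

$$2a\operatorname{sgn}(z)\Big[h(y)+\tfrac12h(y)^2h(y')\Big]\mu(y)\mu(y')\gamma(z).$$

Each term is a tensor product with a factor $h\mu$. By (22), the smoothed difference has $L^1$ norm at most $3e^{-2n}$. Thus $\|Q_1(f_+-f_-)\|^2\le6e^{-2n}$.

Test the two noisy joint targets against the sign of their $z$ coordinate. For independent standard normals $z,Z$, we have $\mathbb E[\operatorname{sgn}z\,\operatorname{sgn}(z+Z)]=1/2$. The two expectations therefore differ by

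$$a\,\mathbb E_{\mu\otimes\mu}\Big[h(y)\big(1+ah(y')\big)\big(1+\tfrac12h(y)h(y')\big)\Big]=\frac{a^2}2(\mathbb E_\mu h^2)^2\ge\frac{a^2}{200}.$$

Take $n=\lfloor(d-1)/(2k)\rfloor$, and fill the remaining coordinates with independent standard normals. If $1\le\Lambda\le cd$ with $c$ small enough, then $n\ge d/(4k)$, and the sources are close enough for Lemma 5(ii). This proves the first bound in (5) and completes Theorem 1. The fourth moment is at most $Cd^2$, so it also proves the lower bound in Theorem 4. □

## E RECOVERY WITH AN UNKNOWN BACKGROUND AND UNKNOWN BLOCKS

### E.1 Comparing two different backgrounds

**Lemma 11.** *Let $L<1$. Suppose each of the densities $q\ne q'$ is within constant factors of a member of $\mathcal P_d(L)$. Suppose the Hessians of $\log q_r$ and $\log q'_r$ have norm at most $K$ for $r\in[r_0,1]$, where $r_0>0$. Then $\log\mathrm{KL}(q_r\|q'_r)$ is a convex function of $e^{5Kr}$ on that interval.*

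*Proof.* Put $\ell=\log(q_r/q'_r)$, and define

$$D=\int\ell\,q_r>0,\qquad I_r=\int|\nabla\ell|^2q_r,\qquad J_r=\int\|\nabla^2\ell\|_{\rm HS}^2\,q_r.$$

The heat equation gives $\mathcal A_q\ell=-|\nabla\ell|^2/2$ and $\mathcal A_q\nabla\ell=(\nabla^2\log q'_r)\nabla\ell$. By (13),

$$D'=-I_r/2,\qquad I_r'\le2KI_r-J_r. \tag{24}$$

For $0<\epsilon<1/(2K)$, the map $x\mapsto x-\epsilon\nabla\ell(x)$ is a diffeomorphism. The image of $q_r$ under it has nonnegative relative entropy with respect to $q'_r$. Changing variables gives

$$0\le\int\big[\log q_r(x)-\log\det(I-\epsilon\nabla^2\ell)-\log q'_r(x-\epsilon\nabla\ell)\big]q_r(x)\,dx.$$

Use the two Taylor bounds

$$-\log\det(I-\epsilon\nabla^2\ell)\le\epsilon\Delta\ell+\frac{\epsilon^2\|\nabla^2\ell\|_{\rm HS}^2}{2(1-2K\epsilon)},$$

$$-\log q'_r(x-\epsilon\nabla\ell)\le-\log q'_r(x)+\epsilon\nabla\log q'_r\cdot\nabla\ell+\tfrac12K\epsilon^2|\nabla\ell|^2.$$

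Integration by parts gives $\int(\Delta\ell+\nabla\log q'_r\cdot\nabla\ell)q_r=-I_r$. Hence

$$0\le D-\epsilon I_r+\frac{\epsilon^2}2\Big(KI_r+\frac{J_r}{1-2K\epsilon}\Big).$$

Let $\omega=I_r/(2D)=-(\log D)'$. If $\omega>2K$, choosing $\epsilon=1/\omega$ yields

$$J_r\ge(\omega-K)(1-2K/\omega)I_r\ge(\omega-3K)I_r.$$

The bound $J_r\ge(\omega-3K)I_r$ is trivial if $\omega\le2K$. Inserting it into (24) gives $\omega'\le5K\omega$, which is the claimed convexity. □

### E.2 Proof of the upper bounds in Theorem 4

The rule selects any background, blocks, and admissible pair in the stated class that are consistent with the three fields. It returns their joint law at noise one. We mark the selected objects with primes.

**Step 1: agreement at the floor.** Suppose one field is $\delta$-accurate for both $q$ and $q'$, and put $\bar q=(q+q')/2$. Then

$$\nabla\log\frac{q_r}{\bar q_r}=\frac{q'_r}{q_r+q'_r}\nabla\log\frac{q_r}{q'_r}.$$

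By (9) and the triangle inequality,

$$2\,\mathrm{KL}(q_1\|\bar q_1)\le\int_1^\infty\!\!\int\min\{q_r,q'_r\}\Big|\nabla\log\frac{q_r}{q'_r}\Big|^2dx\,dr\le4\delta^2.$$

Pinsker's inequality gives $\|q_1-q'_1\|_1\le4\delta$. This applies to the background and to both conditionals. The remaining steps use the fields only through these three estimates.

**Step 2: agreement below the floor.** Assume $L<1$ and fix $0<s\le1$. Let $F=p^A/p$. For $\epsilon\in\{0,s/2\}$, put $q=(1-\epsilon+\epsilon F)p$, and define $q'$ in the same way.

With $\bar X=\mathbb E[X\mid X_r]$, we have

$$\nabla Q_rF=\frac{\operatorname{Cov}(F,X\mid X_r)}r,\qquad \nabla^2Q_rF=\frac{\mathbb E[(F-Q_rF)(X-\bar X)^{\otimes2}\mid X_r]}{r^2}.$$

By (11), $|\nabla Q_rF|^2+\|\nabla^2Q_rF\|_{\rm op}\le C/r$. For $r\in[s/2,1]$, the Hessians of $\log q_r$ and $\log q'_r$ are therefore bounded by $C+C\epsilon/r\le K$. The constant $K$ does not depend on $s$ or $d$.

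By Jensen's inequality, $-\log q_r(x)-\frac d2\log(2\pi r)$ lies between $0$ and $\mathbb E_q|x-X|^2/(2r)$. The same holds for $q'$. Thus $\ell_r=\log(q_r/q'_r)$ satisfies $|\ell_r(x)|\le(|x|^2+CS)/r$. Writing $D(r)=\mathrm{KL}(q_r\|q'_r)$, we obtain

$$D(s/2)\le CS/s,\qquad D(1)\le\int\ell_1\,(q_1-q'_1)\le CS\sqrt\delta.$$

The second estimate uses Cauchy–Schwarz, the fourth moments, and Step 1.

Lemma 11 gives $D(s)\le D(s/2)^{1-\theta}D(1)^\theta$ with $\theta\ge e^{-5K}s/2$; this is trivial if $q=q'$. Apply Pinsker's inequality. Then subtract the background part of the mixture, controlled by the case $\epsilon=0$, and divide by $s/2$. Repeating for $B$ yields

$$\|p_s-p'_s\|_1+\|p^A_s-p^{A\prime}_s\|_1+\|p^B_s-p^{B\prime}_s\|_1\le C\sqrt S\,s^{-3/2}e^{-c\Lambda s}.$$

**Step 3: approximate factorization.** Let $G=p^B/p$. Given $X_s$, the covariance of $F(U)$ and $G(V)$ equals that of $\mathbb E[F\mid U_s,V]$ and $G(V)$. By (15), the first of these is $CL\sqrt s$-Lipschitz in $V$. By (11), the covariance is at most $CLs$ in absolute value. Therefore

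$$\Big\|H_s(FGp)-\frac{p_s^Ap_s^B}{p_s}\Big\|_1\le CLs. \tag{25}$$

The same estimate holds for the primed objects, using their own blocks.

The map $(x_1,x_2,x_3)\mapsto x_1x_2/x_3$ has bounded gradient on the convex cone $0<x_1,x_2\le(M/m)x_3$. Step 2 thus controls the difference between the two noisy products. The joint normalizers are at least $(m/M)^2$, and further noising contracts total variation. Consequently,

$$\mathrm{TV}(p_1^{AB},p_1^{AB\prime})\le C\big(s+\sqrt S\,s^{-3/2}e^{-c\Lambda s}\big).$$

Choose $s=C_1\log(S\Lambda)/\Lambda$ with $C_1$ large. If $s>1$, then (8) is trivial. Otherwise the second term is at most $C/\Lambda$, which proves (8) for $L<1$.

**Step 4: the case $L>1$.** Apply the first bound of Lemma 8 to one quarter of each of the three differences in Step 1. When $\Lambda\ge Cd$, they have $L^1$ norm at most $4e^{-c\Lambda}$ at noise $1/(2L)$. Rescale that noise to one, which changes $S$ by a constant factor, and apply Steps 2 and 3. Noising back to the original floor proves (8). □
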